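# Task systems with several states: an optimal bound for general metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case randomized competitive ratio of metrical task systems on $n$ points is known to be $\Theta(\log^2 n)$. This paper proves a sharper and more general theorem. We let the algorithm occupy $k\le n/2$ of the points and let each task charge arbitrary costs to the $k$-point configurations. On every metric space we obtain the $r$-unfair competitive ratio
$$1+O\big(k\log(n/k)\cdot\min\{\Lambda,\log(n/k)\}/r\big),$$
where $\Lambda$ counts the scales at which a walk in the space can make progress simultaneously.

For $k=1$ this is never worse than $O(\log^2 n)$, and it gives the optimal ratio $O(\log n)$ on every fixed fractional power of every metric. For general $k$ it improves the ratio $O(k^2\log^2(n/k))$ by a factor of $k$. We also prove a matching lower bound for every $n$, $k$, $r\ge1$, and every bound on $\Lambda$.

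## 1 Motivation

Consider a service running on $k$ of the $n$ computers in a network. In each period we learn what every placement of the service would cost, and we may migrate some of its processes, paying for the distance they travel. The cost of a placement can depend on all $k$ machines jointly. How close can we stay to a planner who knows the future?

For $k=1$ this is the metrical task system problem. The central theorem in Burch's thesis proposal, due to Bartal, Blum, Burch, and Tomkins, is that a polylogarithmic ratio is possible on every network [Bur99, BBBT97]. Its bound of $O(\log^5 n)$ has since been lowered to $O(\log^2 n)$, and no better function of $n$ alone is possible.

That answer leaves two questions. Some metrics need only one of the two logarithms, and we would like to know which feature of a metric causes the second. Also, treating each placement as a single state makes both logarithms grow by a factor of $k$, and we would like to know whether this is necessary. We bound the second logarithm by a count of scales, and we show that only the first grows with $k$.

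## 2 Background

### 2.1 Problem statement

Let $(X,d)$ be a metric space of $n$ points, and let $1\le k\le n/2$. A *configuration* is a set of $k$ points, each holding one *token*. The distance between two configurations is the cost of a cheapest matching between them. At time $t$ we see a task $\sigma_t$, which gives each configuration a nonnegative cost. We then choose a configuration and pay for the movement and for the task.

Let
$$\mathrm{OPT}_r(\sigma)=\min_\tau\ \big(cost_{task}(\sigma,\tau)+r\cdot cost_{move}(\tau)\big),$$
the minimum being over all schedules $\tau$. An algorithm has *$r$-unfair competitive ratio* $\rho$ if its expected cost on every sequence $\sigma$ is at most $\rho\cdot\mathrm{OPT}_r(\sigma)+\zeta$, with $\zeta$ independent of $\sigma$ [BKRS92, Sei99, BBBT97]. The adversary is oblivious, and $r=1$ gives the ordinary ratio.

Logarithms written $\log$ have base 2, and all implied constants are absolute.

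### 2.2 General metrics

Borodin, Linial, and Saks introduce the case $k=1$ [BLS92]. Fiat and Mendel improve the first polylogarithmic bound [FM03]. Bubeck, Cohen, Lee, and Lee reach $O(\log n)$ on ultrametrics and $O(\log^2 n)$ in general [BCLL21], and Coester and Lee obtain these bounds with ratio 1 on task costs [CL22]. Bubeck, Coester, and Rabani show that every space requires $\Omega(\log n)$ and that some require $\Omega(\log^2 n)$ [BCR23].

Two refinements are known.

- Let $\alpha$ be the least expected stretch with which $X$ embeds into a random dominating ultrametric, so that $\alpha=O(\log n)$ [FRT04]. The ultrametric algorithms give ratio $O(\alpha\log n)$.
- Let $\Delta$ be the aspect ratio of $X$. Bartal and Mendel introduce *multi-embeddings*, in which a point has several representatives [BM04]. Bartal's optimal version, combined with [BCLL21], gives ratio $O(\log n\log 2\Delta)$ [Bar21].

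Applied to the $\binom nk$ configurations, these results give $O(k^2\log^2(n/k))$ in general and $O(k\log(n/k)\log 2k\Delta)$ in terms of the aspect ratio.

### 2.3 Counting scales

For a walk $\gamma$ in $X$, let $osc_s(\gamma)$ be the largest number of subwalks that share no step and each have endpoints more than $s$ apart. Define
$$\Lambda(X)=\sup_\gamma\ \frac{1}{length(\gamma)}\int_0^\infty osc_s(\gamma)\,ds ,$$
and let $\Lambda=1$ for a single point. Then $\Lambda\ge1$, and passing to a subspace cannot increase it.

**Lemma 1** *We have $\Lambda(X)\le\min\{\alpha,\ 1+\ln\Delta,\ 2+2\ln 2n\}$. If $d=d_0^{1-\varepsilon}$ for a metric $d_0$ and $0<\varepsilon<1$, then also $\Lambda(X)\le1/\varepsilon$.*

**Proof.** Consider a subwalk whose endpoints are more than $s$ apart. In any dominating ultrametric, one of its steps is longer than $s$. So the integral is at most the ultrametric length of $\gamma$, and taking expectations gives the bound $\alpha$.

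If the least distance is 1, then $osc_s\le length(\gamma)/\max\{s,1\}$, and $osc_s=0$ for $s\ge\Delta$. This gives $1+\ln\Delta$.

Erasing loops from the subwalk leaves fewer than $n$ steps, so its steps of length $\delta\ge s/2n$ have total length more than $s/2$. Hence $osc_s\le\sum 2\min\{\delta/s,1\}$, summed over the steps of $\gamma$ with $s\le2n\delta$. Each term integrates to $2\delta(1+\ln 2n)$.

In the last case, the triangle inequality for $d_0$ gives $osc_s\le\sum\min\{(\delta/s)^{1/(1-\varepsilon)},1\}$, summed over all steps. Each term integrates to $\delta/\varepsilon$. ■

## 3 Results

**Theorem 2** *Let $K=k\log(n/k)\cdot\min\{\Lambda(X),\log(n/k)\}$. For every $r\ge1$ there is a randomized on-line algorithm satisfying*
$$cost_{task}\le \mathrm{OPT}_r+\zeta\quad\text{(with probability 1)},\qquad \mathbf E[cost_{move}]\le O(K/r)\cdot \mathrm{OPT}_r+\zeta .$$
*In particular, its $r$-unfair competitive ratio is $1+O(K/r)$.*

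**Theorem 3** *For all $k\ge 1$, $n\ge2k$, and $\Delta\ge1$, there is an $n$-point space of aspect ratio at most $\Delta$ on which, for every $r\ge1$, every algorithm has $r$-unfair competitive ratio*
$$1+\Omega\big(k\log(n/k)\cdot\min\{\log2\Delta,\log(n/k)\}/r\big).$$

**Remark.** The theorems have the following consequences.

- For $k=1$, the ratio $O(\Lambda\log n)$ includes both refinements of Section 2.2, and it can be smaller than both. For example, the square root of any metric has ratio $\Theta(\log n)$. On the square root of a bounded-degree expander with an equally large path attached, the earlier bounds give only $O(\log^{3/2}n)$.
- The worst-case ratio with $k$ tokens is $\Theta(k\log^2(n/k))$. By the universal lower bound of [BCR23], the ratio is $\Theta(k\log(n/k))$ on every space with bounded $\Lambda$, and $\Theta(k)$ on every space with $n=O(k)$.
- Since $\Lambda\le1+\ln\Delta$, Theorem 2 is optimal in all four parameters. In particular, the known bounds $O(\log n\log2\Delta)$ for $\Delta\le n$, and $1+O(\log^2n/r)$ for all $r\ge1$, are tight.

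Sections 3.1–3.3 prove Theorem 2. Known algorithms cannot simply be run once per token, since a task couples the tokens. We instead use random perturbations, whose guarantees add over the coordinates of a state. Section 3.4 proves Theorem 3.

### 3.1 Perturbing the work function

Our algorithm applies follow-the-perturbed-leader [KV05] to the work function [BLS92]. The noise has a density of the form used by Hardt and Talwar for differential privacy [HT10].

Let $Z$ be a finite set of states with two metrics, $D$ for the algorithm and $D'$ for the adversary. Let $\psi:Z\to\mathbb R$ be such that
$$\vec D(z,z')=D(z,z')+\psi(z)-\psi(z')$$
is always nonnegative. A *perturbation* consists of a coordinate space with a norm $\|\cdot\|$, functions $F_\xi:Z\to\mathbb R$ depending linearly on the vector $\xi$, and vectors $u_z\ge0$ satisfying
$$F_{u_z}(z')-F_{u_z}(z)\ge\vec D(z,z')\qquad\text{for all }z,z'\in Z. \tag{1}$$
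We draw $\xi$ from the nonnegative orthant with density proportional to $e^{-\|\xi\|}$.

**Algorithm Perturbed-Work:** *Draw $\xi$ once, conditioned on $F_\xi$ being 1-Lipschitz for $D'$. Maintain $w_0=0$ and*
$$w_t(z)=\min_{z'}\big(w_{t-1}(z')+\sigma_t(z')+rD'(z',z)\big).$$
*Process task $t$ in the state $z_t$ minimizing $w_t+rF_\xi$.*

**Lemma 4** *Suppose that $\|u_z\|\le K$ for all $z$, and that before conditioning, $F_\xi$ is 1-Lipschitz for $D'$ with probability at least $1/2$. Let $r>0$, and let $W=\max_z w_T(z)$ after $T$ tasks. Then Perturbed-Work almost surely has task cost at most $W$. Its expected movement under $D$ is at most $(2K/r)W+\zeta$.*

**Proof.** By (1), distinct states give distinct linear forms $\xi\mapsto F_\xi(z)$. So for any fixed $v:Z\to\mathbb R$, the values of $v+rF_\xi$ are almost surely distinct. Call their minimum $\Phi(v)$ and the minimizing state the *leader*. Note that $\Phi(w_T)-\Phi(w_0)\le W$.

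Suppose the minimum defining $w_t(z_t)$ were attained at $z'\ne z_t$. Then $w_t(z')\le w_t(z_t)-rD'(z',z_t)$, and the Lipschitz condition would make $z'$ a leader too. Therefore
$$\sigma_t(z_t)=w_t(z_t)-w_{t-1}(z_t)\le\Phi(w_t)-\Phi(w_{t-1}).$$
Summing over $t$ bounds the task cost.

We bound the movement without conditioning, which can at most double its expectation. Since $w_{t-1}$ is 1-Lipschitz for $rD'$, we have $w_t\ge w_{t-1}$. Pass from one to the other by raising one entry at a time. By the triangle inequality, it suffices to bound the leader's movement through these steps.

Say we raise $v(z)$ by $a$. Put
$$g(\xi)=\min_{z'\ne z}(v+rF_\xi)(z')-(v+rF_\xi)(z),\qquad h(\xi)=\min\{\max\{g(\xi),0\},a\}.$$
Then $h$ is the increase in $\Phi$. Almost surely, the leader changes exactly when $0<g<a$, and it then moves from $z$ to the runner-up $z'$.

By (1), $h$ is nondecreasing in the direction $u_z$, and where the leader changes its derivative in that direction is at least $r\vec D(z,z')$. Since $h\ge0$ and $u_z\ge0$, a change of variables gives
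$$\mathbf E[h(\xi+\varepsilon u_z)]\le e^{K\varepsilon}\,\mathbf E[h(\xi)].$$
Letting $\varepsilon\downarrow0$ and applying Fatou's lemma, the expected $\vec D$-cost of the step is at most $(K/r)\,\mathbf E[h]$. When we sum over all steps, both $\Phi$ and $\psi$ telescope. ■

The next lemma lets us turn a small probability of being Lipschitz into a large one.

**Lemma 5** *Suppose $\Pr[\|\xi\|_\infty\le a]\ge e^{-H}$. After $H\|\xi\|_\infty$ is added to the norm, $\Pr[\|\xi\|_\infty>a+2]\le e^{-H}$.*

**Proof.** The new law is the old one weighted by $e^{-H\|\xi\|_\infty}$. The total weight is at least $e^{-H(a+1)}$, and the event has weight at most $e^{-H(a+2)}$. ■

### 3.2 A single block

A *block* is a metric space $P$ of at most $m$ points ($m\ge2$) and diameter at most $2R$, together with an extra point $o$ at distance $R>0$ from all of $P$. The point $o$ will mean that the block is empty.

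We first replace a block by a tree. This is a multi-embedding in the sense of [BM04, Bar21], and the size bound uses the telescoping volume ratios of [FRT04].

**Lemma 6** *There is an ultrametric space $(U\cup\{o\},D)$ with $|U|\le m^2$ and a 1-Lipschitz map sending $U$ onto $P$ and $o$ to $o$. Every walk in the block is the image of a walk that is $O(\Lambda(P))$ times as long.*

**Proof.** Use the scales $s_j=16^j$ for $j_0\le j\le j_1$. Here $j_1$ is the least index with $s_{j_1}\ge2R$, and $j_0<j_1$ makes $3s_{j_0}$ smaller than every positive distance. Write $B(x,s)$ for the closed ball in $P$.

For each $j$, scan $P$ in nonincreasing order of $|B(x,s_j)|$, and keep a point if it is more than $2s_j$ from all points kept so far. Say that a point $v$ kept at scale $j$ *serves* $x$ if
$$d(x,v)\le3s_j\quad\text{and}\quad|B(v,s_j)|\ge|B(x,s_j/2)|.$$
Let $U$ consist of the sequences $(v_{j_0},\dots,v_{j_1})$ in which each $v_j$ serves $x=v_{j_0}$ at scale $j$, and map each sequence to its $x$. Only one point is kept at scale $j_1$, so the suffixes of these sequences form a tree.

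Two sequences that last differ at index $j$ get distance $96s_j=6s_{j+1}$. This is at least the distance between their images, and it is less than $192R$. Put $o$ at distance $200R$ from all of $U$.

*Size.* Give each sequence the weight
$$\prod_{j_0\le j<j_1}\frac{|B(v_j,s_j)|}{|B(v_{j+1},4s_{j+1})|}.$$
The balls $B(v_j,s_j)$ belonging to the children of one node are disjoint subsets of $B(v_{j+1},4s_{j+1})$. So the weights sum to at most 1. Since $B(v_{j+1},4s_{j+1})\subseteq B(x,s_{j+2}/2)$, each factor is at least $|B(x,s_j/2)|/|B(x,s_{j+2}/2)|$. Thus every weight is at least $m^{-2}$.

*Lifting.* Steps to or from $o$ stretch by a factor of 200, so it suffices to lift a walk $\gamma$ within $P$. At each scale keep an anchor, initially the starting point. Reset it to the current point whenever the two are more than $s_j/2$ apart.

Let $v_j$ be the anchor if the scan kept it, and otherwise a fixed kept point that excluded it. Then $v_j$ is within $2s_j$ of the anchor and has at least as large a ball, so it serves the current point. It changes at most $osc_{s_j/2}(\gamma)$ times. The lifted walk therefore has length at most
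$$\sum_j96s_j\,osc_{s_j/2}(\gamma)\le384\int_0^\infty osc_s(\gamma)\,ds.\qquad■$$

**Lemma 7** *Let $\psi=200R$ on $U$ and $\psi(o)=0$. The space $U\cup\{o\}$ has a perturbation with these properties:*

1. *$u_o=0$, while $\|u_x\|=O(\log m)$ and $\|u_x\|_\infty\le4$ for $x\in U$.*
2. *$F_\xi$ is $3\|\xi\|_\infty$-Lipschitz for $D$ whenever $\xi\ge0$.*
3. *$\Pr[\|\xi\|_\infty>3]\le m^{-2}$.*

**Proof.** We use the heavy-path decomposition of the tree [ST83]. Identify each node with its set of leaves. At each internal node, call one largest child *heavy* and the others *light*. For a node $v$ at index $j$, let $\lambda(v)=96s_j$.

Consider a heavy path with top node $t$. List all light nodes hanging off the path in nonincreasing order of size, and give the $i$th the *label* $(\lfloor\log|t|\rfloor,i)$. These nodes are disjoint, so the $i$th has size at most $|t|/i$. It also has size at most $|t|/2$.

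The labels *of a leaf* $x$ are those of the light nodes containing it. Each such node is the top of the next heavy path toward $x$. Hence there are at most $2\log m$ of these labels, their first entries are distinct, and the product of their second entries is at most $m^2$.

Take coordinates $\xi_0$, $\xi_1$, and one $\xi_{a,i}$ for each label that occurs. Nodes with the same label share a coordinate. Define $F_\xi(o)=0$ and
$$F_\xi(x)=-200R\,\xi_0+\sum_{\text{light }v\ni x}\lambda(v)\,(\xi_1-\xi_{label(v)}).$$
Property 2 holds because $\lambda<200R$ and $\lambda$ falls by a factor of 16 at each level.

Let $u_x$ equal 2 in coordinates 0 and 1, equal 4 on the labels of $x$, and vanish elsewhere. In $F_{u_x}$, a light node $v$ contributes $-2\lambda(v)$ if its label belongs to $x$, and $2\lambda(v)$ otherwise. In particular $F_{u_x}(x)\le-400R$. Since $\vec D(x,o)=400R$ and $\vec D(o,x)=0$, inequality (1) holds for the pairs involving $o$.

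Now let $x\in v$ and $x'\in v'$, where $v$ and $v'$ are siblings, and put $\lambda=D(x,x')$. If $v'$ is light, then its label does not belong to $x$. Indeed, a label of $x$ with the same first entry comes from the same heavy path, and so has a different second entry.

Thus each light node among $v,v'$ contributes $2\lambda$ to $F_{u_x}(x')-F_{u_x}(x)$, and at least one of the two is light. Common ancestors cancel, lower nodes containing $x$ contribute nonnegatively, and lower nodes containing $x'$ contribute at least $-2\lambda/15$ in total. This proves (1).

Finally, start from the norm
$$|\xi_0|+|\xi_1|+\sum_{a,i}(1+2\ln i)|\xi_{a,i}|.$$
Under it the coordinates are independent exponentials. Since $a$ takes $O(\log m)$ values,
$$\Pr[\|\xi\|_\infty\le1]=(1-e^{-1})^2\prod_{a,i}(1-e^{-1}i^{-2})\ge e^{-O(\log m)}.$$
Apply Lemma 5 with $H$ a sufficiently large constant times $\log m$. This gives property 3. The bounds on the labels of $x$ give property 1. ■

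### 3.3 Several states

Giving each token its own block would cost $\log n$ where we want $\log(n/k)$. We avoid this by locating tokens individually only inside cells of about $n/k$ points. Between cells, we just count tokens.

#### 3.3.1 Cells and routes

Set $X_0=X$, $m_0=\lceil n/k\rceil$, and $m_i=900$ for $i\ge1$. We build a sequence of density nets, as in [CDG06].

If $|X_i|\ge m_i$, let $R_i(y)$ be the least radius for which the closed ball around $y$ in $X_i$ has at least $m_i$ points. Scan $X_i$ in nondecreasing order of $R_i$, and put $y$ into $X_{i+1}$ if its ball is disjoint from the balls chosen earlier. Then $|X_{i+1}|\le|X_i|/m_i$, and each $y\in X_i$ has a point $hub_i(y)\in X_{i+1}$ within distance $2R_i(y)$.

At the first level $I$ with $|X_I|<m_I$, set $R_I=2\,\mathrm{diam}(X)$ and give all points the same hub. Each $R_i$ is positive and 1-Lipschitz, and
$$n_i:=|X_i|\le k\cdot900^{1-i}\qquad(1\le i\le I). \tag{2}$$
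The *cell* $(i,y)$ is the set $\{x\in X_i:d(x,y)<R_i(y)\}$. It has fewer than $m_i$ points.

A *route* for a token at $x_0$ is a sequence $x_0,y_0,\dots,x_I,y_I$ with $x_i$ in cell $(i,y_i)$ and $x_{i+1}=hub_i(y_i)$. When a route changes, its *level-$i$ charge* is $d(x_i,x_i')$ if $y_i$ is unchanged, and $3R_i(y_i)+3R_i(y_i')$ otherwise.

Given routes for all tokens, the *content* of cell $(i,y)$ is the multiset of the points $x_i$ of tokens with $y_i=y$. We compare contents by edit distance: moving an element costs the distance moved, and inserting or deleting one costs $3R_i(y)$. The total edit distance at level $i$ is at most the total level-$i$ charge.

**Lemma 8** *The distance between two routed configurations is at most the sum of the edit distances over all cells. Every schedule $\tau$ can be routed with total level-$i$ charge at most $10\cdot7^i\,cost_{move}(\tau)$ for each $i$.*

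**Proof.** Let $f$ be 1-Lipschitz on $X$. All routes end at the same hub. So, up to an additive constant, the sum of $f$ over a configuration is
$$\sum_{(i,y)}\ \sum_{x\in content(i,y)}\big(f(x)-f(hub_i(y))\big).$$
Each summand is 1-Lipschitz in $x$ and at most $3R_i(y)$ in absolute value. Each inner sum is therefore 1-Lipschitz for the edit distance. The first claim follows by Kantorovich duality.

For the second, move the tokens along optimal matchings and route each one level by level. Start with $y_i=x_i$, and reset $y_i$ to $x_i$ whenever $x_i$ leaves the cell.

Consider a reset from $y$ to $y'$, and let $\delta=d(y,y')$. The point $x_i$ has traveled at least $\delta$ since the previous reset, and $R_i(y)\le\delta$ and $R_i(y')\le2\delta$. So the reset is charged at most $9\delta$, and $x_{i+1}$ moves at most $7\delta$. By induction $x_i$ travels at most $7^i$ times as far as the token, and the charge is at most 10 times that. ■

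#### 3.3.2 Combining the blocks

**Proof of Theorem 2.** Let $\ell=\min\{\Lambda(X),\log(n/k)\}$. We store the contents of the cells in blocks, giving each block a weight $\theta$.

- A cell $(0,y)$ has $m_0$ blocks, called *slots*, each holding at most one token. Here $P$ is the cell, $R=3R_0(y)$, $m=m_0$, and $\theta=1/\ell$.
- A cell $(i,y)$ with $i\ge1$ has one block for each $q\in\{1,\dots,k\}$. Here $P$ is the set of multisets on the cell with size strictly between $q/2$ and $2q$, under the edit distance. We take $R=6qR_i(y)$, $m=(2q)^{900}$, and $\theta=14^{-i}/\log2q$.

By Lemma 1, $\Lambda(P)$ is $O(\ell)$ in the first case and $O(\log2q)$ in the second.

Apply Lemmas 6 and 7 to every block. Choosing a point of $U\cup\{o\}$ in each block determines a content for each cell, namely the sum of its blocks' multisets, with $o$ read as empty. Let $Z$ be the set of choices whose contents come from a routed configuration and which use at most one block in each cell above level 0.

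The slots determine the configuration, so each task defines a task on $Z$. Summing over blocks $b$, put
$$D=\sum_bD_b,\qquad\psi=\sum_b\psi_b,\qquad D'=15\sum_b\theta_bD_b.$$
By Lemmas 6 and 8, $D$ is at least the distance between the corresponding configurations.

*The adversary's cost.* Route a schedule $\tau$ as in Lemma 8. A token entering a level-0 cell takes a free slot and keeps it until it leaves. We process departures first, and a slot is free because the tokens occupy distinct points. The slots travel at most the level-0 charge.

In a higher cell, start with $q$ equal to the size of the content. Reset $q$ to the current size whenever that size lies outside $(q/2,2q)$, with $q=0$ meaning that no block is used. A reset from $q$ to $q'$ costs
$$6R_i(y)(q+q')\le18R_i(y)\,|q-q'|.$$
This is at most 6 times the edit distance traveled since the previous reset. So the level-$i$ blocks travel $O(7^i)\,cost_{move}(\tau)$ in total.

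Now lift each block's walk by Lemma 6. The weights cancel the factors $\Lambda(P)$, and $\sum_i(7/14)^i$ converges. We get a walk in $Z$ with the task cost of $\tau$ and with $D'$-length at most $C\cdot cost_{move}(\tau)$, for an absolute constant $C$.

*The perturbation.* Give the blocks disjoint sets of coordinates, and let $F=\sum_b\theta_bF_b$. In block $b$, let $u_z$ be $1/\theta_b$ times the vector that Lemma 7 assigns to $z_b$. Summing over blocks shows that (1) holds.

Start with the sum of the blocks' norms, under which the blocks are independent. Put all slots into one group, and form one more group for each pair $(i,q)$. By Lemma 7, all coordinates of the slots are at most 3 with probability at least $(1-m_0^{-2})^{nm_0}\ge e^{-2k}$. For group $(i,q)$ the probability is at least $e^{-n_i/q^2}$.

Apply Lemma 5 to each group separately, with
$$H_0=2k\qquad\text{and}\qquad H_{i,q}=n_i/q^2+i+2\ln2q.$$
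Under the resulting norm, some coordinate exceeds 5 with probability at most
$$e^{-2}+\sum_{i,q\ge1}\frac{e^{-i}}{4q^2}<\frac12.$$
When none does, $F_\xi$ is 1-Lipschitz for $D'$.

It remains to bound $\|u_z\|$, to which empty blocks contribute nothing. Exactly $k$ slots are in use, so the slots contribute $\ell\cdot O(k\log m_0+H_0)=O(K)$.

At level $i\ge1$, at most $n_i$ blocks are in use, and their values of $q$ sum to at most $2k$. Including the terms $H_{i,q}$, this level contributes
$$14^i\cdot O\Big(n_i\sum_{q\ge1}\frac{\log2q}{q^2}+i\sum_{\text{blocks in use}}\log^22q\Big)=O\big(i\,14^i\sqrt{kn_i}\big).$$
Here we used $\log^22q=O(\sqrt q)$, the Cauchy–Schwarz inequality, and $n_i\le k$. By (2), $\sqrt{kn_i}\le k\cdot30^{1-i}$, so all these levels together contribute $O(k)$. Thus $\|u_z\|=O(K)$.

Run Perturbed-Work on $Z$ with parameter $r/C$, and occupy the configuration of $z_t$. The lifted optimal schedule shows that $W\le\mathrm{OPT}_r+\zeta$. Lemma 4 gives both bounds. ■

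### 3.4 The lower bound

We use the recursive diamond graphs and the escape fees of Bubeck, Coester, and Rabani [BCR23]. Their adversary races two branches against each other. Ours races $M$ branches on Poisson clocks, and we track the square root of the algorithm's cost. This gains a factor of $\log M$ and handles every $r$ at once.

We will use infinite task costs, but each task will have a state of cost at most 1. Replacing $\infty$ by one plus twice the diameter then gives the algorithm no advantage, since it could visit such a state and return. In the same way, our lower bounds pass from a subspace to the whole space.

#### 3.4.1 The race

**Lemma 9** *There is a constant $M_0$ such that the following holds for all $M\ge M_0$. If $\Gamma_1,\dots,\Gamma_M$ are independent unit-scale gamma variables with shapes $T_1,\dots,T_M\ge1$, then*
$$\mathbf E\Big[\max_a\sqrt{\Gamma_a}\Big]\ge\frac1M\sum_a\sqrt{T_a}+0.3\sqrt{\ln M}+1 .$$

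**Proof.** For shape $T$, the density $f$ of $V=\sqrt\Gamma$ is proportional to $v^{2T-1}e^{-v^2}$, with mode $v_0=\sqrt{T-1/2}$. We have $(\ln f)''\le-2$ everywhere, so $f(v_0)\ge\pi^{-1/2}$. We also have $(\ln f)''\ge-4$ for $v\ge v_0$. With $x=\frac12\sqrt{\ln M}$ and $M$ large, it follows that
$$\Pr[V\ge\sqrt T+x]\ge\pi^{-1/2}e^{-2(x+2)^2}\ge1/M.$$
Moreover $\mathbf E[(\sqrt T-V)_+]\le\mathbf E|T-\Gamma|/\sqrt T\le1$.

Choose the index $a$ whose variable has the highest quantile in its own distribution. This index is uniform and independent of that quantile. The quantile stochastically dominates a uniform variable, and it exceeds $1-1/M$ with probability at least $1-1/e$. Hence $\mathbf E[\sqrt{\Gamma_a}-\sqrt{T_a}]\ge(1-1/e)x-1$, which suffices for large $M$. ■

Let $G_0(M)$ be an edge of length 2 between two terminals. Let $G_j(M)$ consist of $M$ parallel *branches* between two terminals, each branch being three copies of $G_{j-1}(M)$ in series.

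This graph has at most $2(3M)^j$ vertices and diameter $2\cdot3^j$, and every vertex lies on a shortest path between the terminals. It has a 1-Lipschitz *retraction* onto each of its copies of $G_{j-1}(M)$: fold all branches together and collapse the other two copies.

**Lemma 10** *For $M\ge M_0$ and $L\ge1$, every one-token algorithm on $G_L(M)$ has $r$-unfair ratio at least $1+L^2\ln M/(200r)$.*

**Proof.** Fix a rational $\eta>0$ and an integer $Q\ge M$ for which $\eta Q$ is an integer. A *source* generates a random finite sequence of *rounds*, each a possibly empty list of tasks. Whether another round comes is determined by the past. We construct a source for $G_j$ with two properties.

- **(A)** Some schedule always crosses from the left terminal to the right with movement $2\cdot3^j$ and task cost $\eta3^j$.
- **(B)** Given any past, every on-line player pays at least $1/Q$ in expectation in the next round, if there is one. This holds from any starting vertex, even if the player may quit at any moment for a fee of $3^j$.

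For $G_0$, use $\eta Q$ rounds, each having one task that costs $1/Q$ at both vertices.

*Construction.* For $G_j$, put $g=3^{j-1}$ and $B=Qg$. We use independent sources for $G_{j-1}$ in three stages. The first stage runs one source through the retraction onto a first copy. The third stage does the same with a last copy.

In the second stage, each branch has its own source for its middle copy, and all branches start *live*. Each round picks at most one branch, each branch with probability $1/B$. The round is empty unless it picks a live branch.

If it picks the live branch $a$, it issues the next $B$ rounds of $a$'s source. These tasks are extended by 0 on the other live middle copies and by $\infty$ elsewhere. If $a$'s source ends before supplying $B$ rounds, then $a$ dies, and we issue one more task that costs 0 on the remaining live middle copies and $\infty$ elsewhere.

When one branch remains, the race ends. The survivor's remaining rounds are issued one at a time through the retraction onto its middle copy.

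*The two properties.* Following the survivor gives (A). Outside the race, (B) follows by induction through the retractions.

In a round of the race, let $a$ be the live branch whose middle copy is nearest the player. Middle copies are $4g$ apart, so all other live ones are at least $2g$ away. Suppose $a$ is picked. Say the player *leaves* when it quits or first processes a task outside $a$'s middle copy. Leaving costs at least $2g$.

Let $\beta$ be the number of $a$'s rounds begun before the player leaves. Retract the starting vertex onto $a$'s middle copy and treat $g$ of the leaving cost as the fee for $G_{j-1}$. By induction the player pays at least $\mathbf E[\beta]/Q$ in expectation, apart from the other $g$. Whenever $\beta<B$, the player has left and pays this other $g=B/Q$ too. So the expected cost is at least $g$. Since $a$ is picked with probability $1/B$, property (B) follows.

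*The number of rounds.* Let $N_j$ be the number of rounds of the source for $G_j$, and put
$$A_j=\mathbf E\sqrt{N_j/(Q3^j)},$$
so that $A_0=\sqrt\eta$. Let $N'$ be the number of rounds in the second stage.

Condition on the branches' sources. A branch whose source has $N^a$ rounds dies at pick number $T_a=\lfloor N^a/B\rfloor+1$. Imagine the picks continuing forever, with rounds arriving as a Poisson process of rate $B$. The branches are then picked by independent Poisson processes of rate 1. Their death times $\Gamma_a$ are independent gamma variables of shapes $T_a$.

The largest death time is the survivor's. Suppose the race lasts $p$ rounds and leaves the survivor with $p'$ rounds. Given the picks of the race, this death time has expectation $p/B+\lfloor p'/B\rfloor+1\le N'/B+1$. By Jensen's inequality and Lemma 9,
$$\mathbf E\sqrt{N'/B}\ \ge\ \mathbf E\Big[\max_a\sqrt{\Gamma_a}\Big]-1\ \ge\ A_{j-1}+0.3\sqrt{\ln M}.$$
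Concavity over the three stages gives $A_j\ge A_{j-1}+0.1\sqrt{\ln M}$. Thus $A_L\ge\sqrt\eta+c$, where $c=0.1L\sqrt{\ln M}$.

By (B), the expected cost of a crossing is at least $\mathbf E[N_L]/Q\ge3^LA_L^2$. By (A), the adversary pays at most $3^L(\eta+2r)$. Repeating the crossing in alternate directions makes $\zeta$ negligible, so the ratio is at least
$$\frac{(\sqrt\eta+c)^2}{\eta+2r}.$$
As $\sqrt\eta\to2r/c$, this tends to $1+c^2/2r$. ■

#### 3.4.2 From one token to several

**Proof of Theorem 3.** If a graph embeds into the configurations with distortion $C$, then its $Cr$-unfair lower bound is an $r$-unfair lower bound for the configurations. Let $C_0=6\max\{16,\lceil M_0\rceil^4\}$.

First suppose $\min\{\Delta,n/k\}\ge C_0$. Put
$$L=\Big\lfloor\frac{\log\min\{\Delta,n/k\}}{\log C_0}\Big\rfloor,\qquad m=\Big\lfloor\frac{(n/k)^{1/L}}6\Big\rfloor.$$
Then $m\ge C_0/6$, $\ 2(3m)^L\le n/k$, and $L\ln m\ge\frac12\ln(n/k)$.

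Let $X$ consist of $k$ copies of $G_L(m)$ and enough extra points to total $n$, with all remaining distances equal to $2\cdot3^L$. Its aspect ratio is $3^L\le\Delta$. Between configurations having one token in each copy, the distance is the sum of the $k$ coordinate distances.

A greedy choice gives $M\ge m^k/(2^km^{k/2})\ge m^{k/4}\ge M_0$ words in $\{1,\dots,m\}^k$, any two differing in more than $k/2$ places. Name the branches of $G_L(M)$ by these words. Map $G_L(M)$ to the $i$th copy of $G_L(m)$ by sending each branch, at every level, to the branch named by its $i$th letter.

Each of these $k$ maps is 1-Lipschitz and preserves distances to the terminals. We claim that every distance is preserved by at least half of them.

- For vertices in a common copy of $G_{L-1}(M)$, this follows by induction.
- For other vertices on a common branch, the distance is the difference of their distances to the left terminal. Every map preserves it.
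- For vertices on no common branch, a shortest path passes through a terminal. Its length is preserved wherever the two words differ.

The embedding thus has distortion at most 2. Since $L^2\ln M\ge kL\ln(n/k)/8$, Lemma 10 gives the theorem.

Now suppose $\min\{\Delta,n/k\}<C_0$, so that we need only $1+\Omega(k\log(n/k)/r)$. Let $X$ be uniform and $m=\lfloor n/k\rfloor$. The Gilbert–Varshamov bound gives $N\ge m^{\Omega(k)}$ words at pairwise Hamming distance at least $k/4$. These give $N$ configurations with distances in $[k/4,k]$.

If $\lfloor N/2\rfloor-1\ge M_0$, these configurations contain $G_1(\lfloor N/2\rfloor-1)$ with distortion at most 12, and Lemma 10 applies.

Otherwise $k\log(n/k)=O(1)$. Restrict to two configurations at distance 1, and let each task charge 1 to a random one of the two. In expectation, the algorithm pays at least $T/2$ for every $T$ tasks, and the adversary at most $T/2-\Omega(\sqrt T)+r$. Taking $T$ to be a large constant times $r^2$ gives $1+\Omega(1/r)$. ■

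## 4 Proposed problems

### 4.1 Individual metrics

Theorem 3 produces one hard space for each choice of parameters. It does not show that Theorem 2 is tight on every space with large $\Lambda$. Determining the ratio of every individual metric within a constant factor would require a finer invariant or a stronger lower bound.

### 4.2 Running time

A general task has $\binom nk$ entries, and Perturbed-Work maintains a work function on a still larger set. For which succinctly described families of tasks can the bound of Theorem 2 be achieved in time polynomial in $n$ and $k$?

## 5 Summary

Over all $n$-point spaces with $\Lambda\le\lambda$, the optimal $r$-unfair ratio for a task system occupying $k\le n/2$ states is
$$1+\Theta\big(k\log(n/k)\cdot\min\{\lambda,\log(n/k)\}/r\big)$$
for all $\lambda,r\ge1$. The bound $\Theta(\log^2n)$ for general metrics is the case $k=r=1$ with $\lambda$ unrestricted.

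## References

[Bar21] Y. Bartal. Advances in metric Ramsey theory and its applications. arXiv:2104.03484, 2021.

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *Proc ACM Symposium on Theory of Computing*, 1997.

[BCLL21] S. Bubeck, M. Cohen, J. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J Computing*, 50(3), 2021.

[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *Proc ACM Symposium on Theory of Computing*, 2023.

[BKRS92] A. Blum, H. Karloff, Y. Rabani, and M. Saks. A decomposition theorem and lower bounds for randomized server problems. In *Proc IEEE Symposium on Foundations of Computer Science*, 1992.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal online algorithm for metrical task systems. *J of the ACM*, 39(4), 1992.

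[BM04] Y. Bartal and M. Mendel. Multi-embedding of metric spaces. *SIAM J Computing*, 34(1), 2004.

[Bur99] C. Burch. On-line algorithms for expert advice and task systems. Thesis proposal, 1999.

[CDG06] T-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *Proc European Symposium on Algorithms*, 2006.

[CL22] C. Coester and J. Lee. Pure entropic regularization for metrical task systems. *Theory of Computing*, 18, 2022.

[FM03] A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM J Computing*, 32(6), 2003.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J Comp Syst Sci*, 69(3), 2004.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *Proc ACM Symposium on Theory of Computing*, 2010.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J Comp Syst Sci*, 71(3), 2005.

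[Sei99] S. Seiden. Unfair problems and randomized algorithms for metrical task systems. *Information and Computation*, 148(2), 1999.

[ST83] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J Comp Syst Sci*, 26(3), 1983.
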